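\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage{times}
\def\Ib{{\mathbb I}}
\def\eopp{{ \vrule height7pt width7pt depth0pt}\medskip}
\def\Prf{\noindent{\em Proof:}\, }
\def\Atl{\tilde A}
\def\Btl{\tilde B}
\def\Rtl{\tilde R}
\def\Ah{\hat A}
\def\Bl{{\cal B}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\diag}{diag}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{defn}[thm]{Definition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\begin{document}
\title{FISHER INFORMATION OF BALANCED REPRESENTATIONS:\\
BOUNDS INDEPENDENT OF THE HANKEL CONDITION NUMBER}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the Fisher information of a stable minimal system with $n$ states,
$m$ inputs and $d$ outputs, under white input and white output noise.
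Suppose that no interval $[x,2x]$ contains more than $r$ Hankel singular values.
We split a balanced realization into subsystems of order at most $2r$ and show
that the Fisher information is within a factor $e^{O(r)}$ of the direct sum of
theirs. The factor does not otherwise depend on $n$, $m$, $d$, the poles, or the
ratio of the extreme singular values. Exponential dependence on $r$ is necessary.
For real systems whose consecutive singular values have ratio at most $q<1$, the
Fisher matrix is within a constant $c(q)$ of an explicit diagonal matrix.
For arbitrary singular values and poles satisfying $|\lambda|\le\tau$,
$\re\lambda\le-1/\tau$, a list of $O(n(m+d)\log(2nm\tau))$ prefiltered balanced
forms gives every real system such a diagonal bound, with a factor polynomial in
$n$, $m$ and $\tau$. For $n,m,d\ge2$, no finite family of output normal forms
with the entries of $B$ as free parameters admits a bound in terms of the
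dimensions and poles alone.
\end{abstract}

{\bf AMS Classifications:} 93B10, 93B30, 93E12, 47B35

{\bf Key words.} Balanced representations, output normal form, Fisher information,
Hankel singular values, Carleson condition, overlapping parameterizations

\newpage
\section{INTRODUCTION}

A parameterization is convenient for system identification when its parameters
have nearly orthogonal effects on the output. Each parameter can then be given
its own step size and its own error bar.
We consider stable minimal systems $H(s)=C(s\Ib-A)^{-1}B$, real or complex,
where $A$ is $n\times n$, $B$ is $n\times m$ and $C$ is $d\times n$.
For white input and white output noise, the Fisher information is the quadratic
form $\|\dot H\|_2^2$ on first order variations of the system.
Section \ref{CondSect} reduces discrete time to continuous time by an isometry.

Let $\Sigma=\diag(\sigma_1,\ldots,\sigma_n)$ contain the Hankel singular values
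in decreasing order. Riedel and Mullhaupt \cite{RM} seek representations that
are fast and well conditioned. They regard
$\kappa(\Sigma)^2=(\sigma_1/\sigma_n)^2$ as the conditioning intrinsic to the
system. This number is unbounded near nonminimal systems, and it is exponential in
$n$ when the singular values decay geometrically. We show that it can be removed
from the full Fisher matrix, including the nonlinear parameters, by explicit
representations and a diagonal or block diagonal scaling.

Divide the states of a balanced realization into groups according to the size of
their singular values. The diagonal blocks define subsystems $H_1,\ldots,H_\ell$,
which determine $H$ and can be varied freely. We prove inequalities of the form
\begin{equation}\label{Main}
\Lambda^{-1}\sum_j\|\dot H_j\|_2^2\ \le\ \|\dot H\|_2^2\ \le\
\Lambda\sum_j\|\dot H_j\|_2^2
\end{equation}
for all variations. Note that $H$ is a nonlinear function of the $H_j$, and that
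the $H_j$ need not be nearly orthogonal as transfer functions.

Our main result is Theorem \ref{Decouple}. It bounds $\Lambda$ by a single number
that measures the separation of the groups. If no interval $[x,2x]$ contains more
than $r$ singular values, we obtain groups of at most $2r$ states with
$\Lambda\le e^{cr}$. Repeated singular values are allowed.
If $\sigma_{k+1}\le q\sigma_k$ with $q<1$, we obtain first order subsystems with
$\Lambda$ depending only on $q$. For real systems, the sum in (\ref{Main}) is then
an explicit diagonal form. Theorem \ref{Sharp} gives corresponding lower bounds.

Theorem \ref{Atlas} treats arbitrary singular values, provided that the poles
satisfy $|\lambda|\le\tau$ and $\re\lambda\le-1/\tau$. We filter the system before
balancing it. A fixed list of $O(n(m+d)\log(2nm\tau))$ real filters gives every
such system first order subsystems with $\Lambda\le(2nm\tau)^c$.
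Theorem \ref{Linear} shows, for $n,m,d\ge2$, that the factor $\kappa(\Sigma)^2$
persists in any finite family of output normal forms with a free input matrix.

In Section \ref{CondSect}, we discuss conditioning and earlier work.
In Section \ref{DefSect}, we define the subsystems.
In Section \ref{RecSect}, we show that the upper bound in (\ref{Main}), taken over
complex variations, implies the lower bound.
Sections \ref{SepSect} and \ref{DecSect} prove the main theorem.
Sections \ref{AtlasSect} and \ref{LinSect} treat prefiltered forms and forms with
a free input matrix.

{\em Notation:}
The conjugate transpose of $X$ is $X^*$, and $A_{kj}^*$ means $(A_{kj})^*$.
The operator and Frobenius norms are $\|X\|$ and $\|X\|_F$, and
$\langle X,N\rangle=\tr(N^*X)$. The $k$th coordinate vector is $e_k$.
For functions of $s$, the symbol $\int$ means
$\frac1{2\pi}\int_{\mathbb R}d\omega$ at $s=i\omega$. We put
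$\langle H,H'\rangle=\int\tr(H'^*H)$ and $\|H\|_2^2=\langle H,H\rangle$.
A dot denotes a first order variation. The letter $c$ denotes a positive absolute
constant that may change between statements. Relative gaps are measured by
\[
g_{ab}=\frac{|\sigma_a-\sigma_b|}{\sigma_a+\sigma_b}\ .
\]
This is the pseudohyperbolic distance in the right half plane, so it satisfies the
triangle inequality.

\section{FISHER INFORMATION AND CONDITIONING}\label{CondSect}

A realization is output normal (ON) if its observability Grammian is the
identity. With $P$ the controllability Grammian, we then have
\begin{equation}\label{Lyap}
A+A^*=-C^*C\ ,\qquad AP+PA^*=-BB^*\ .
\end{equation}
The eigenvalues of $P$ are the $\sigma_a^2$.

To pass to discrete time, set ${\sf A}=(\Ib+A)(\Ib-A)^{-1}$ and
${\sf C}=\sqrt2\,C(\Ib-A)^{-1}$, and leave $B$ unchanged. The first equation of
(\ref{Lyap}) becomes $\Ib-{\sf A}^*{\sf A}={\sf C}^*{\sf C}$, as in \cite{RM}. Moreover
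\[
{\sf C}(\Ib-z{\sf A})^{-1}B=\frac{\sqrt2}{1+z}\,H\Big(\frac{1-z}{1+z}\Big)\ .
\]
This linear map is an isometry of Hardy spaces and a bijection of stable minimal
systems of order $n$. Thus $\|\dot H\|_2^2=\sum_{t\ge0}\|\dot h_t\|_F^2$, where
$h_t={\sf C}{\sf A}^tB$. For a real system, this is the Fisher information per
sample when the input is white and the output noise is white, Gaussian and
independent of the input, both with unit covariance. A feedthrough term is
orthogonal to these variations and is omitted.
All our results therefore hold in discrete time, with the $\sigma_a$ understood as
the singular values of the Hankel matrix of $(h_t+h_{t+1})/\sqrt2$.

The forms of \cite{RM} write the stack of ${\sf C}$ and ${\sf A}$ with $nd$ Givens
angles and use the entries of $B$ as the other parameters. The $B$ block of the
Fisher matrix is the identity, and the product of the condition numbers of the two
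Grammians is minimal. These facts do not control the block belonging to the
angles. We study the whole Fisher matrix, and allow the parameters to be rescaled.

Balanced realizations are due to Moore \cite{Moore}. Their parameterization is due
to Kabamba \cite{Kab1} and Ober \cite{Ober}, and the block version to Hanzon and
Ober \cite{HO}. They are applied to identification in \cite{CM,BD}.
The identity $\|H\|_2^2=\sum_j\|H_j\|_2^2$ underlies Kabamba's balanced gains
\cite{Kab2}. Inequality (\ref{Main}) is its counterpart for variations.
We know of no earlier bound on the constant in (\ref{Main}) that is uniform in the
order and the poles.

A finite atlas of input normal forms is constructed in \cite{PHO}.
Coordinates can also be adapted to the current estimate \cite{MHR,MO}, and the
Fisher matrix can be made diagonal at any one system in this way.
Our representations are fixed in advance, and our bounds hold uniformly on the
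stated classes of systems.

One ingredient comes from the theory of the cubic Szeg\H{o} equation.
G\'erard and Grellier \cite{GG}, on the circle, and Pocovnicu
\cite[Theorem 1.14]{Poc}, on the line, showed that the spectral data of a generic
scalar Hankel operator of finite rank are symplectic coordinates.
Lemma \ref{Recip} uses the matrix and block version of Pocovnicu's result,
for which we give a short state space proof.

\section{DEFINITIONS AND BLOCK BALANCED FORM}\label{DefSect}

\begin{defn}
A {\em grouping} is a family of disjoint intervals $I_j=(y_j,y_j')$, with
$y_1>\cdots>y_\ell>0$, which together contain all the $\sigma_a$. Each $I_j$ contains
$n_j\ge1$ of them, counted with multiplicity.
An ON realization is {\em block balanced} if $P=P_1\oplus\cdots\oplus P_\ell$ with the
spectrum of $P_j^{1/2}$ in $I_j$. Its {\em subsystems} are
$H_j=C_j(s\Ib-A_{jj})^{-1}B_j$, where $A$, $B$ and $C$ are partitioned like $P$.
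\end{defn}

Such a realization exists and is unique up to a block diagonal unitary
similarity. Hence the $H_j$ are well defined. Eliminating $A^*$ from (\ref{Lyap}) gives
\begin{equation}\label{Syl}
P_jA_{jk}-A_{jk}P_k=B_jB_k^*-P_jC_j^*C_k\ .
\end{equation}
For $j\ne k$, this determines $A_{jk}$. The next result is known \cite{PS,HO}.
We include the proof in our normalization.

\begin{thm}\label{Param}
Fix the intervals $I_j$ and the numbers $n_j$. The map
$H\mapsto(H_1,\ldots,H_\ell)$ is a diffeomorphism from the stable minimal systems
having this grouping onto the set of tuples in which $H_j$ is stable and minimal of
order $n_j$, with Hankel singular values in $I_j$.
\end{thm}

\Prf
The diagonal blocks of a block balanced realization satisfy (\ref{Lyap}).
Conversely, take ON realizations of the $H_j$ and define $A_{jk}$ by (\ref{Syl}).
Subtracting the adjoint of equation $(k,j)$ from equation $(j,k)$ shows that
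$X=A_{jk}+A_{kj}^*+C_j^*C_k$ satisfies $P_jX=XP_k$. Thus $X=0$, and (\ref{Lyap}) follows.

Any triple satisfying (\ref{Lyap}) has its poles in the closed left half plane.
If $Ax=i\omega x$, we obtain successively $Cx=0$, $A^*x=-i\omega x$, $B^*x=0$ and
$APx=i\omega Px$. So $x$ can be chosen to be an eigenvector of $P$.
For the whole system, such an $x$ lies in one block and is an eigenvector of $A_{jj}$.
For the $j$th subsystem, such an $x$ has $A_{kj}x=0$ for $k\ne j$ by (\ref{Syl}), and
is an eigenvector of $A$. Hence $A$ is stable if and only if every $A_{jj}$ is stable.
Minimality follows because the Grammians are positive definite.
Grammians, spectral projections of separated spectra and solutions of (\ref{Syl})
vary smoothly, so both maps are smooth.
\eopp

For a real system with distinct singular values, we may take one state per group.
The parameters of state $k$ are $\alpha_k>0$, $\gamma_k>0$ and unit vectors
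$u_k\in{\mathbb R}^d$, $v_k\in{\mathbb R}^m$:
\begin{equation}\label{RealForm}
A_{kk}=-\alpha_k\ ,\quad C_k=\sqrt{2\alpha_k}\,u_k\ ,\quad B_k=\gamma_kv_k^*\ ,\quad
\sigma_k=\gamma_k/\sqrt{2\alpha_k}\ .
\end{equation}
There are $n(m+d)$ degrees of freedom. The only constraint is that the $\sigma_k$
strictly decrease, and the only redundancy is the common sign of $u_k$ and $v_k$.
The impulse response of $H_k$ is $\gamma_ku_kv_k^*\sqrt{2\alpha_k}\,e^{-\alpha_kt}$,
so that
\begin{equation}\label{Diag}
\|\dot H_k\|_2^2=\dot\gamma_k^2+\gamma_k^2
\Big(\frac{\dot\alpha_k^2}{4\alpha_k^2}+\|\dot u_k\|^2+\|\dot v_k\|^2\Big)\ .
\end{equation}
This form is diagonal in any orthogonal coordinates on the two spheres, for example
stereographic coordinates. In this case, (\ref{Main}) says that the Fisher matrix
has condition number at most $\Lambda^2$ after an explicit diagonal scaling.

\section{VARIATIONS AND RECIPROCITY}\label{RecSect}

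For a stable ON pair, put $R=(s\Ib-A)^{-1}$ and $F=CR$. On the imaginary axis,
$F^*F=R+R^*$, and $\int F^*F=\Ib$. We use repeatedly that a stable rational function
which is $O(s^{-2})$ at infinity has integral zero.

\begin{lem}\label{Tangent}
Let $(A,C)$ be stable and ON, and let $B$ be arbitrary. After adding an infinitesimal
similarity, any variation takes the form
\begin{equation}\label{Horiz}
\dot C=Y\ ,\qquad \dot A=-C^*Y\ ,\qquad \dot B=Z\ ,
\end{equation}
where $Y$ does not depend on $B$ or $\dot B$. Then
$\|\dot H\|_2^2=\tr(YPY^*)+\|Z\|_F^2$. In terms of the original variation,
\begin{equation}\label{OneForm}
\langle\dot H,H\rangle=\tr(B^*\dot B)+\tr\big(P(\dot A+C^*\dot C)\big)\ .
\end{equation}
\end{lem}

\Prf
Solve $A^*\Omega+\Omega A=-(\dot A+C^*\dot C)$, and add
$(\Omega A-A\Omega,\ \Omega B,\ -C\Omega)$ to the variation. This gives (\ref{Horiz})
with $Y=\dot C-C\Omega$ and $Z=\dot B+\Omega B$. Hence $\dot H=\Theta YRB+FZ$, where
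$\Theta=\Ib-FC^*$. On the axis, $\Theta^*\Theta=\Ib$ and $F^*\Theta=-RC^*$.
Thus $\Theta YRB$ is orthogonal to $FZ'$ for every constant $Z'$. This proves the
norm formula and gives $\langle\dot H,H\rangle=\tr(B^*Z)$. Finally,
$\tr(B^*\Omega B)=-\tr(P(\Omega A+A^*\Omega))$ by (\ref{Lyap}).
\eopp

Formula (\ref{OneForm}) is a form of Wilson's gradient formula \cite{Wilson}.
The complex variations $\dot H$ of a system form a complex vector space.
Let $L:(\dot H_1,\ldots,\dot H_\ell)\mapsto\dot H$ be the derivative given by
Theorem \ref{Param} for complex systems. The map $L$ is real linear.

\begin{lem}\label{Recip}
For every grouping, $\im\langle Lu,Lv\rangle=\im\langle u,v\rangle$. Consequently
(\ref{Main}) holds with $\Lambda=\|L\|^2$, for complex and for real variations.
\end{lem}

\Prf
Along a smooth family of block balanced realizations, the right side of
(\ref{OneForm}) involves only diagonal blocks. Hence
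$\langle\dot H,H\rangle=\sum_j\langle\dot H_j,H_j\rangle$. For a family with two real
parameters,
\[
\partial_1\langle\partial_2H,H\rangle-\partial_2\langle\partial_1H,H\rangle
=2i\im\langle\partial_2H,\partial_1H\rangle\ ,
\]
and likewise for each $H_j$. This proves the first assertion. Then
\[
\|u\|^2=\im\langle iu,u\rangle=\im\langle L(iu),Lu\rangle\le\|L\|\,\|u\|\,\|Lu\|\ ,
\]
which is the lower bound in (\ref{Main}).
\eopp

At the system under study, we choose the basis so that $P=\Sigma^2$. Set
\[
\Atl=\Sigma^{-1}A\Sigma\ ,\quad \Btl=\Sigma^{-1}B\ ,\quad
\Rtl=(s\Ib-\Atl)^{-1}\ ,\quad G=\Rtl\Btl\ .
\]
Then $\Atl+\Atl^*=-\Btl\Btl^*$, $GG^*=\Rtl+\Rtl^*$ on the axis, and $\int GG^*=\Ib$.

We now write out $L$. Represent $\dot H_j$ by $(Y_j,Z_j)$ as in (\ref{Horiz}).
This variation is tangent to the ON realizations. Put
\[
\epsilon_j^2=\|\dot H_j\|_2^2=\|Y_j\Sigma_j\|_F^2+\|Z_j\|_F^2\ ,\qquad
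\epsilon^2=\sum_j\epsilon_j^2\ .
\]
Differentiating (\ref{Lyap}) and (\ref{Syl}), and using
$A_{jk}+C_j^*C_k=-A_{kj}^*$, gives
\begin{align}
A_{jj}\dot P_j+\dot P_jA_{jj}^*&=U_j+U_j^*\ ,\qquad U_j=C_j^*Y_jP_j-B_jZ_j^*\ ,\label{dP}\\
P_j\dot A_{jk}-\dot A_{jk}P_k&=Z_jB_k^*-P_jC_j^*Y_k+E_{jk}\qquad(j\ne k)\ ,\label{dA}\\
E_{jk}&=B_jZ_k^*-P_jY_j^*C_k+\dot P_jA_{kj}^*+A_{jk}\dot P_k\ .\nonumber
\end{align}
With $Y$ and $Z$ assembled from their blocks,
$\dot H=Y\Sigma G+F\dot A\Sigma G+FZ$. Therefore
\begin{equation}\label{Reduce}
\|\dot H\|_2\le\sqrt2\,\epsilon+\|F\dot A\Sigma G\|_2\ .
\end{equation}
The last term is evaluated by the following identity.

\begin{lem}\label{Energy}
Given $N$, let $AX+X\Atl^*=-N$ and $A^*X'+X'\Atl=-N$. Then
\[
\|FNG\|_2^2=2\re\langle X,N\rangle=\|CX\|_F^2+\|X\Btl\|_F^2\ ,
\]
and the same holds with $X'$ in place of $X$.
\end{lem}

\Prf
We have $\|FNG\|_2^2=\int\tr\big(N^*(R+R^*)N(\Rtl+\Rtl^*)\big)$. The terms with
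$RN\Rtl$ and $R^*N\Rtl^*$ integrate to zero. Since $X=\int RN\Rtl^*$ and
$X'=\int R^*N\Rtl$, the other two terms are $\langle X,N\rangle$ and
$\langle X',N\rangle$. They are complex conjugates. The last equality follows on
substituting for $N$.
\eopp

\section{SEPARATED GROUPINGS}\label{SepSect}

Separation is measured by the Blaschke product
$\Bl(z)=\prod_{a=1}^n\frac{z-\sigma_a}{z+\sigma_a}$.

\begin{defn}
Let $0<\delta\le1$. A grouping is {\em $\delta$-separated} if, for every $j$, we have
$y_j'\le4y_j$, $|\Bl(y_j)|\ge\delta$ and $|\Bl(y_j')|\ge\delta$.
\end{defn}

In this section, the grouping is $\delta$-separated and the $\sigma_a$ are distinct.
We write $x\lesssim y$ for $x\le(2/\delta)^cy$. Put
$t_{jk}=\min(y_j/y_k,y_k/y_j)$, and let $\Gamma_j$ be the circle with diameter
$[y_j,y_j']$.

Each $\sigma_a$ in $(y_j,8y_j)$ contributes a factor at most $7/9$ to $|\Bl(y_j)|$.
Hence $n_j\lesssim1$, and the number of $y_k$ in any interval $[x,2x]$ is $\lesssim1$.
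Summing over such intervals gives
\begin{equation}\label{Sum}
\sum_k\min(x/y_k,\,y_k/x)\lesssim1\quad(x>0)\ ,\qquad\mbox{and so}\qquad
\sum_kt_{jk}\lesssim1\ .
\end{equation}

A matrix $S$ is accretive if $S+S^*\ge0$. We use von Neumann's inequality in the
following form. If $S$ is accretive with spectrum in the open right half plane, and
$\phi$ is bounded and analytic there, then $\|\phi(S)\|\le\sup|\phi|$.

\begin{lem}\label{Resolvent}
If $S$ is accretive and $\Bl(S)=0$, then $\|(z\Ib\pm S)^{-1}\|\lesssim1/y_j$ for every
$j$ and every $z\in\Gamma_j$.
\end{lem}

\Prf
For the plus sign, use $\re z\ge y_j$. Each factor of $\Bl$ maps $\Gamma_j$ to a circle
symmetric about the real axis. Its modulus is thus least at $y_j$ or $y_j'$, and is at
least the product of its moduli at these two points. Hence $|\Bl(z)|\ge\delta^2$ on
$\Gamma_j$. The function
\[
\phi_z(w)=\frac{1-\Bl(w)/\Bl(z)}{z-w}
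\]
is analytic and bounded in the right half plane. It is at most $2\delta^{-2}/y_j$ on
the imaginary axis, and $\phi_z(S)=(z\Ib-S)^{-1}$.
\eopp

The poles will enter only through a weight, which cancels in the final estimate.
Let $\Ah=\Sigma^{-1/2}A\Sigma^{1/2}$ be the state matrix of the usual balanced
realization. Put $W=-(\Ah+\Ah^*)$ and $V=(C^*\ \ \Btl)$. Scaling and adding the two
equations (\ref{Lyap}) gives
\begin{equation}\label{Weq}
\Sigma W+W\Sigma=\Sigma^{1/2}VV^*\Sigma^{1/2}\ .
\end{equation}
No row of $V$ vanishes, by Theorem \ref{Param} with one state per group.
Since the $\sigma_a$ are distinct, (\ref{Weq}) implies that $W$ is positive definite.
Define $D_j=W_{jj}^{1/2}$, $D=D_1\oplus\cdots\oplus D_\ell$, and
\[
[X]^2=\|DX\|_F^2+\|XD\|_F^2\ ,\qquad
[N]_*=\sup_{X\ne0}\frac{|\langle X,N\rangle|}{[X]}\ .
\]
We apply these norms to single blocks by padding with zeros. Both squared norms are
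sums over the blocks. For a block $N$ in position $(j,k)$,
\begin{equation}\label{DualBound}
[N]_*\le\min\big(\|D_j^{-1}N\|_F,\ \|ND_k^{-1}\|_F\big)\ .
\end{equation}

\begin{lem}\label{Mult}
The following estimates hold.

(a) $D^2\lesssim W$ as Hermitian forms.

(b) For $|p|\le2$, the matrices $\Sigma_j^p$, $D_j\Sigma_j^pD_j^{-1}$ and
$D_j^{-1}\Sigma_j^pD_j$ have norm $\lesssim y_j^p$. Also
$\|D_j^{-1}C_j^*\|+\|D_j^{-1}\Btl_j\|\lesssim1$.

(c) For $j\ne k$, the inverse of $X\mapsto P_jX-XP_k$ has norm
$\lesssim\max(y_j,y_k)^{-2}$ in each of the norms $[X]_*$ and $\|D_j^{-1}XD_k^{-1}\|$.
\end{lem}

Part (a) is a special case of the Carleson--Vasyunin theorem on unconditional bases
of model spaces \cite{Nik}. We prove it directly.

\medskip
\Prf
(a) By (\ref{Weq}), $S=W^{1/2}\Sigma W^{-1/2}$ is accretive. For signs $s_j=\pm1$, let
\[
\phi(w)=\sum_j\frac{s_j}{2\pi i}\oint_{\Gamma_j}\phi_z(w)\frac{4zw}{(z+w)^2}\,dz\ .
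\]
By the residue theorem, $\phi(\sigma_a)=s_j$ for $\sigma_a\in I_j$. On $\Gamma_j$, we have
$|z|\le4y_j$ and $|z\pm i\omega|\ge(y_j+|\omega|)/6$. At $w=i\omega$, the $j$th term is
therefore
\[
\lesssim\ \frac{y_j^2|\omega|}{(y_j+|\omega|)^3}\ \le\ \min(|\omega|/y_j,\ y_j/|\omega|)\ .
\]
By (\ref{Sum}), $\sup|\phi|\lesssim1$. Thus $\|\phi(S)\|\lesssim1$, which says that
$\phi(\Sigma)W\phi(\Sigma)\lesssim W$. The average of the left side over all signs is $D^2$.

(b) Let $S_j=D_j\Sigma_jD_j^{-1}$. The $j$th diagonal block of (\ref{Weq}) gives
\[
S_j+S_j^*=(D_j^{-1}\Sigma_j^{1/2}V_j)(D_j^{-1}\Sigma_j^{1/2}V_j)^*\ .
\]
So Lemma \ref{Resolvent} applies to $\Sigma_j$, $S_j$ and $S_j^*$. Cauchy's formula for
$z^p$ on $\Gamma_j$ proves the first assertion. Taking traces gives
$\|D_j^{-1}\Sigma_j^{1/2}V_j\|_F^2=2\tr\Sigma_j\lesssim y_j$. Multiply by
$D_j^{-1}\Sigma_j^{-1/2}D_j$ to obtain the second.

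(c) The solution of $P_jX-XP_k=E$ is
\[
X=\frac1{2\pi i}\oint_{\Gamma_j}(z\Ib-\Sigma_j)^{-1}E\,
(z\Ib-\Sigma_k)^{-1}(z\Ib+\Sigma_k)^{-1}dz\ .
\]
By Lemma \ref{Resolvent}, each resolvent has norm $\lesssim1/y_j$. This remains true after
conjugating it by the corresponding block of $D$ or $D^{-1}$. Hence the solution
operator and its adjoint have norm $\lesssim y_j^{-2}$ in $[\,\cdot\,]$. The same bound
follows in the two stated norms. Interchanging the roles of $j$ and $k$ gives $y_k^{-2}$.
\eopp

Write $N^\flat=\Sigma^{-1/2}N\Sigma^{1/2}$ and $N^\sharp=\Sigma^{1/2}N\Sigma^{-1/2}$. Then
$\langle X,N\rangle=\langle X^\flat,N^\sharp\rangle=\langle X^\sharp,N^\flat\rangle$.
By Lemma \ref{Mult}(b),
\begin{equation}\label{Flat}
[N^\flat_{jk}]_*^2\lesssim\frac{y_k}{y_j}[N_{jk}]_*^2\ ,\qquad
[N^\sharp_{jk}]_*^2\lesssim\frac{y_j}{y_k}[N_{jk}]_*^2\ .
\end{equation}

\begin{lem}\label{Coercive}
In Lemma \ref{Energy}, $[X^\flat]\lesssim[N^\flat]_*$ and
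$[X'^\sharp]\lesssim[N^\sharp]_*$.
\end{lem}

\Prf
Conjugating gives $\Ah X^\flat+X^\flat\Ah^*=-N^\flat$. By Lemma \ref{Mult}(a),
\[
[X^\flat]^2\lesssim\|W^{1/2}X^\flat\|_F^2+\|X^\flat W^{1/2}\|_F^2
=2\re\langle X^\flat,N^\flat\rangle\le2[X^\flat][N^\flat]_*\ .
\]
The same argument applies to $\Ah^*X'^\sharp+X'^\sharp\Ah=-N^\sharp$.
\eopp

\section{DECOUPLING THE FISHER INFORMATION}\label{DecSect}

We can now prove the main result.

\begin{thm}\label{Decouple}
There is an absolute constant $c$ with the following property. For every stable
minimal system, real or complex, and every $\delta$-separated grouping of its Hankel
singular values, (\ref{Main}) holds with $\Lambda=(2/\delta)^c$.
\end{thm}

We split $\dot A\Sigma$ into two block triangular parts and a remainder that decays
away from the diagonal. Lemma \ref{Coercive} controls the remainder. For the triangular
parts, we also use the second equality of Lemma \ref{Energy}.

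\medskip
\Prf
By Lemma \ref{Recip}, it suffices to bound $\|L\|$. The discriminant of the product of
the Grammians is a nonzero rational function of the real and imaginary parts of
$(A,B,C)$. So systems with distinct singular values are dense. Nearby systems are
$\delta/2$-separated for the same intervals, and $\|L\|$ is continuous. We may
therefore assume that the $\sigma_a$ are distinct. By (\ref{Reduce}), we must show that
$\|F\dot A\Sigma G\|_2\lesssim\epsilon$.

{\em Step 1: the matrices $A_{jk}$ and $\dot P_j$.}
Equation (\ref{Syl}) and Lemma \ref{Mult}(b),(c) give, for $j\ne k$,
\begin{equation}\label{Abound}
\|D_j^{-1}A_{jk}D_k^{-1}\|\lesssim\frac{y_j}{\max(y_j,y_k)}\ .
\end{equation}
Put $X=\Sigma_j^{-1/2}\dot P_j\Sigma_j^{-1/2}$ and $U=\Sigma_j^{-1/2}U_j\Sigma_j^{-1/2}$.
Then (\ref{dP}) reads $\Ah_{jj}X+X\Ah_{jj}^*=U+U^*$, so that
$[X]^2=-2\re\langle X,U+U^*\rangle$. Lemma \ref{Mult}(b) gives
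$\|D_j^{-1}U\|_F\lesssim\epsilon_j$. By (\ref{DualBound}), $[X]\lesssim\epsilon_j$, and hence
\begin{equation}\label{Pbound}
\|D_j\dot P_j\|_F=\|\dot P_jD_j\|_F\lesssim y_j\epsilon_j\ .
\end{equation}

{\em Step 2: the matrix $\dot A$.}
Apply (\ref{DualBound}), (\ref{Abound}), (\ref{Pbound}) and Lemma \ref{Mult}(b) to the four
terms of $E_{jk}$. Their dual norms are $\lesssim y_j\epsilon_k$, $y_j\epsilon_j$,
$y_j\epsilon_j$ and $y_j\epsilon_k$, respectively. Define $K_{jj}=0$ and
\[
K_{jk}=\dot A_{jk}+C_j^*Y_k\quad(j<k)\ ,\qquad
K_{jk}=\dot A_{jk}+Z_jB_k^*P_k^{-1}\quad(j>k)\ .
\]
By (\ref{dA}),
\[
P_jK_{jk}-K_{jk}P_k=E_{jk}+
\begin{cases}
Z_jB_k^*-C_j^*Y_kP_k\ ,&j<k\ ,\\
P_jZ_jB_k^*P_k^{-1}-P_jC_j^*Y_k\ ,&j>k\ .
\end{cases}
\]
In the first case, $y_k<y_j$, and the added terms have dual norm
$\lesssim y_k(\epsilon_j+\epsilon_k)$. In the second, $y_j<y_k$, and they have dual norm
$\lesssim(y_j^2/y_k)(\epsilon_j+\epsilon_k)$. In both cases, the right side has dual norm
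$\lesssim y_j(\epsilon_j+\epsilon_k)$. Lemma \ref{Mult}(b),(c) now gives
\begin{equation}\label{Kbound}
[K_{jk}\Sigma_k]_*\lesssim t_{jk}(\epsilon_j+\epsilon_k)\ .
\end{equation}
Write $C^*Y\Sigma=N_1+N_1'$, where $N_1$ consists of the blocks with $j\le k$.
Write $Z\Btl^*=N_2+N_2'$, where $N_2$ consists of the blocks with $j>k$.
With $N_0=K\Sigma$, we have
\[
\dot A\Sigma=N_0-N_1-N_2\ .
\]
The $(j,k)$ blocks of $C^*Y\Sigma$ and $Z\Btl^*$ have dual norms $\lesssim\epsilon_k$ and
$\lesssim\epsilon_j$. By (\ref{Flat}) and (\ref{Kbound}), each of the six matrices
\[
N_0^\flat\ ,\quad N_0^\sharp\ ,\quad N_1^\flat\ ,\quad N_1'^\sharp\ ,\quad
N_2^\sharp\ ,\quad N_2'^\flat
\]
has squared dual norm $\lesssim\sum_{j,k}t_{jk}(\epsilon_j^2+\epsilon_k^2)$.
By (\ref{Sum}), this is $\lesssim\epsilon^2$.

{\em Step 3: the three terms.}
Let $f_i=\|FN_iG\|_2$, and let $X_i$, $X_i'$ be given by Lemma \ref{Energy} for $N_i$.
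Lemma \ref{Coercive} shows that $[X_0^\flat]$, $[X_1^\flat]$ and $[X_2'^\sharp]$ are
$\lesssim\epsilon$. Lemma \ref{Energy} gives
\begin{align*}
f_0^2&=2\re\langle X_0^\flat,N_0^\sharp\rangle\ ,\\
f_1^2&=2\re\langle CX_1,Y\Sigma\rangle-2\re\langle X_1^\flat,N_1'^\sharp\rangle\ ,\\
f_2^2&=2\re\langle X_2'\Btl,Z\rangle-2\re\langle X_2'^\sharp,N_2'^\flat\rangle\ .
\end{align*}
It also gives $\|CX_1\|_F\le f_1$ and $\|X_2'\Btl\|_F\le f_2$. In all three cases,
$f_i^2\le2f_i\epsilon+(2/\delta)^c\epsilon^2$. Thus $f_i\lesssim\epsilon$.
\eopp

\begin{cor}\label{Crowd}
Suppose that no interval $[x,2x]$ contains more than $r$ Hankel singular values of a
stable minimal system, counted with multiplicity. Then there is a grouping with
$n_j\le2r$ and $y_j'\le4y_j$ for which (\ref{Main}) holds with $\Lambda=e^{cr}$.
\end{cor}

\Prf
We have $-\log|\Bl(x)|=\sum_a\log\coth\big(\frac12|\log(x/\sigma_a)|\big)$.
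The function $\log\coth(|u|/2)$ is integrable and decays exponentially. Hence the mean of
$-\log|\Bl|$ over $(2^l,2^{l+1})$, with respect to $dx/x$, is at most $cr$ for each
integer $l$. Choose $x_l$ in this interval with $|\Bl(x_l)|\ge e^{-cr}$. Apply
Theorem \ref{Decouple} to those intervals $(x_l,x_{l+1})$ that contain singular values.
\eopp

\begin{cor}\label{Carleson}
Let the $\sigma_a$ be distinct. Put $\Delta_k=\prod_{a\ne k}g_{ak}$ and
$\Delta=\min_k\Delta_k$. With one state per group, (\ref{Main}) holds with
$\Lambda=(2/\Delta)^c$. In particular, if $\sigma_{k+1}\le q\sigma_k$ for all $k$, with
$q<1$, then $\Lambda$ can be chosen to depend only on $q$.
\end{cor}

\Prf
Take $I_k=\{x>0:|x-\sigma_k|/(x+\sigma_k)<\Delta/4\}$. These intervals are disjoint, and
$y_k'/y_k\le25/9$. By the Schwarz--Pick lemma, the product of the factors of $\Bl$ other
than the $k$th has modulus at least $\Delta-2(\Delta/4)$ at the ends of $I_k$.
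So the grouping is $\Delta^2/8$-separated. Under the last hypothesis,
$\Delta\ge\prod_{l\ge1}\big(\frac{1-q^l}{1+q^l}\big)^2>0$.
\eopp

The next result shows that the dependence on the singular values in both corollaries
is of the right form.

\begin{thm}\label{Sharp}
Fix distinct numbers $\sigma_a>0$, a grouping of them, and a state $k$ with
$\sigma_k\in I_j$. If (\ref{Main}) holds for all real systems with $m=d=1$ and these
singular values, then
\[
\Lambda\ge\prod_{a:\ \sigma_a\notin I_j}g_{ak}^{-2}\ .
\]
\end{thm}

\Prf
Choose $\beta_a>0$, and take $C_a=\beta_a$, $B_a=\sigma_a\beta_a$ and
$A_{ab}=-\sigma_a\beta_a\beta_b/(\sigma_a+\sigma_b)$. This is the form (\ref{RealForm}),
and
\[
H=v^*\big(s\diag(\beta_a^{-2})+M\big)^{-1}v\ ,\qquad v_a=\sqrt{\sigma_a}\ ,\quad
M_{ab}=\frac{\sqrt{\sigma_a\sigma_b}}{\sigma_a+\sigma_b}\ .
\]
The matrix $M$ is positive definite. A Schur complement gives
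$H=H_0+\phi^2/(s\beta_k^{-2}+\psi)$. Here $H_0$, $\phi$ and $\psi$ do not depend on
$\beta_k$ and are bounded on the axis, where $\re\psi\ge\lambda_{\min}(M)$.
Substitute $s=i\beta_k^2\omega$ and let $\beta_k\to0$. By dominated convergence,
\[
\Big\|\frac{\partial H}{\partial\beta_k}\Big\|_2^2\ \longrightarrow\
\frac1{2\pi}\int_{\mathbb R}\frac{4\omega^2\phi(0)^4\,d\omega}{(\omega^2+\psi(0)^2)^2}
=\frac{\phi(0)^4}{\psi(0)}\ .
\]
Cauchy's determinant formula is $\det M=2^{-n}\prod_{a<b}g_{ab}^2$. It gives
$\psi(0)=1/(M^{-1})_{kk}=\Delta_k^2/2$. From $\Sigma M+M\Sigma=vv^*$, we get
$(M^{-1}v)_k^2=2\sigma_k(M^{-1})_{kk}$. Since $(M^{-1}v)_k=\phi(0)/\psi(0)$, this says
$\phi(0)^2=2\sigma_k\psi(0)$. The limit is therefore $2\sigma_k^2\Delta_k^2$.

Among the subsystems, only $H_j$ depends on $\beta_k$. The same calculation applies to
it, with the product $\Delta_k$ restricted to $I_j$. Divide the two limits.
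\eopp

With one state per group, the best constant for prescribed singular values thus lies
between $\Delta^{-2}$ and $(2/\Delta)^c$.
Next take $\sigma_a=2^{-a/r}$ with $n\ge2r$. No interval $[x,2x]$ contains more than
$r+1$ of these values. Any cut between two groups has at least $r$ values on one side.
Choosing $k$ next to the cut on the other side gives $\Lambda\ge9^r$. So no grouping
with more than one group avoids the exponential in Corollary \ref{Crowd}.

\section{PREFILTERED BALANCED REPRESENTATIONS}\label{AtlasSect}

We now obtain first order subsystems without any hypothesis on the singular values.
For $\tau\ge1$, let ${\cal S}_\tau$ be the class of stable minimal systems with
dimensions $n,m,d$ whose poles satisfy $|\lambda|\le\tau$ and $\re\lambda\le-1/\tau$.
In discrete time, it contains all such systems with spectral radius at most $1-2/\tau$.

Let $g=\min_{a\ne b}g_{ab}$, with $g=1$ if $n=1$. When $P=\Sigma^2$, let $\beta_k$ be the
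norm of the $k$th column of $C$. Since $A_{kk}=\Atl_{kk}$, this is also the norm of the
$k$th row of $\Btl$. The entries of (\ref{Syl}) give, for all states $j$ and $k$,
\begin{equation}\label{Entry}
g_{jk}\max(|A_{jk}|,|\Atl_{jk}|)\le\beta_j\beta_k\ .
\end{equation}

\begin{lem}\label{PolyGap}
If $H\in{\cal S}_\tau$ and $g>0$, then (\ref{Main}) holds for one state per group with
$\Lambda=500\,n^3\tau^2g^{-4}$.
\end{lem}

\Prf
Let $\beta=\max\beta_k$. Then $\beta^2\le-2\re\tr A\le2n\tau$. On the axis,
$\|F\|^2\le2\re\tr R\le2n\tau$. Equation (\ref{dP}) gives
$\beta_k|\dot P_k|\le3\sigma_k\epsilon_k$. With (\ref{Entry}), the right side of
(\ref{dA}) multiplied by $\sigma_k$ has modulus at most
$5\beta g^{-1}\max(\sigma_j,\sigma_k)^2(\epsilon_j+\epsilon_k)$.
Since $|P_j-P_k|\ge g\max(\sigma_j,\sigma_k)^2$,
\[
|\dot A_{jk}|\,\sigma_k\le5\beta g^{-2}(\epsilon_j+\epsilon_k)\ .
\]
This also holds for $j=k$. Thus
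$\|F\dot A\Sigma G\|_2\le\sqrt{2n\tau}\,\|\dot A\Sigma\|_F\le20n^{3/2}\tau g^{-2}\epsilon$.
Apply (\ref{Reduce}) and Lemma \ref{Recip}.
\eopp

\begin{defn}
Let $\nu=6n\tau$. For a {\em label} $\xi=(\xi_0,\ldots,\xi_m)\in[0,1/4]^{m+1}$, put
\[
w_i(s)=\xi_i\,s/\nu+\xi_0\,s^2/\nu^2\qquad(1\le i\le m)\ .
\]
The {\em prefiltered system} $\Phi_\xi H$ is obtained by multiplying the $i$th column of
$B$ by $\exp w_i(A)$. If its singular values are distinct, its first order subsystems
are denoted by $H_1^\xi,\ldots,H_n^\xi$.
\end{defn}

The matrix $\exp w_i(A)$ is an invertible polynomial in $A$. So $\Phi_\xi$ preserves
minimality and the poles, and it maps real systems to real systems. Its inverse is
obtained by changing the sign of $\xi$. To recover $H$ from the $H_k^\xi$, we apply
(\ref{Syl}) and then this inverse. For real systems, the parameters are again those of
(\ref{RealForm}).

\begin{thm}\label{Atlas}
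There is an absolute constant $c$ with the following property. Put
$\Lambda=(2nm\tau)^c$. Call $\xi$ good for $H$ if $\Phi_\xi H$ has distinct Hankel
singular values and, for all variations,
\[
\Lambda^{-1}\sum_k\|\dot H_k^\xi\|_2^2\le\|\dot H\|_2^2\le\Lambda\sum_k\|\dot H_k^\xi\|_2^2\ .
\]
For each $H\in{\cal S}_\tau$, a uniformly random label is good with probability at least
$3/4$. Moreover, there is a list of $O(n(m+d)\log(2nm\tau))$ labels, depending only on
$n,m,d,\tau$, at least half of which are good for each $H\in{\cal S}_\tau$.
\end{thm}

The proof uses two lemmas. The second is proved in Appendix A.

\begin{lem}\label{Norm}
If an $N\times N$ matrix $T$ has $T+T^*\le0$ and spectral radius at most $\tau$, then
$\|T\|\le3N\tau$.
\end{lem}

\Prf
In a Schur form of $T$, the strictly triangular part has Frobenius norm at most
$\|T+T^*\|_F\le|\tr(T+T^*)|\le2N\tau$.
\eopp

\begin{lem}\label{GapLem}
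Both conclusions of Theorem \ref{Atlas} hold if ``good'' is taken to mean that
$\Phi_\xi H$ has $g\ge(2nm\tau)^{-c}$.
\end{lem}

\noindent{\em Proof of Theorem \ref{Atlas}:}\,
Let $\chi$ be the characteristic polynomial of $A$, and let $\partial=d/dt$.
Let ${\cal E}\subset L^2(0,\infty)$ be the $2n$ dimensional space of solutions of
$\chi(\partial)^2\psi=0$. On ${\cal E}$, we have
$2\re\langle\partial\psi,\psi\rangle=-|\psi(0)|^2$. Lemma \ref{Norm} gives
$\|\partial\|\le\nu$, and so $\|w_i(\partial)\|\le1/2$ on ${\cal E}$.

The entries of the impulse response of $\dot H$ lie in ${\cal E}$. The map $\Phi_\xi$ applies
$\exp w_i(\partial)$ to the $i$th column of an impulse response. The exponential series
converges locally uniformly in $(A,B,C)$ and may be differentiated term by term.
So the derivative of $\Phi_\xi$ acts on $\dot H$ by the same rule. It changes
$\|\dot H\|_2^2$ by a factor between $e^{-1}$ and $e$. Now apply Lemma \ref{GapLem} to $H$
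and Lemma \ref{PolyGap} to $\Phi_\xi H$.
\eopp

\section{REPRESENTATIONS WITH A FREE INPUT MATRIX}\label{LinSect}

In (\ref{Syl}), the matrix $A$ depends on $B$. We show that an ON representation needs
such a dependence if its conditioning is to be independent of $\kappa(\Sigma)$.
A real ON form is {\em separable} if it is a smooth map
$(\theta,B)\mapsto(A(\theta),B,C(\theta))$, with $\theta$ in an open subset of
${\mathbb R}^{nd}$, such that $(A(\theta),C(\theta))$ is stable and ON.
The Givens forms of \cite{RM}, restricted to stable pairs, are separable.

\begin{thm}\label{Linear}
Let $n,m,d\ge2$, and fix finitely many separable forms. There are real stable minimal
systems $H_\varepsilon$, all with the same output pair, such that $\kappa(\Sigma)$ is of
order $1/\varepsilon$ as $\varepsilon\to0$ and the following holds. In each form, at each
$\theta$ representing this pair up to similarity, the Fisher matrix
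${\cal F}_\varepsilon$ of $H_\varepsilon$ satisfies
\[
\inf_{{\cal D}>0\ {\rm diagonal}}\kappa({\cal D}{\cal F}_\varepsilon{\cal D})
\ \ge\ c_\theta\,\kappa(\Sigma)^2
\]
for all small $\varepsilon$, where $c_\theta>0$ does not depend on $\varepsilon$.
\end{thm}

\Prf
Take $A=\diag(-1,-1,-3,\ldots,-n)$ and any $C$ making the pair observable.
At a representing $\theta$, consider the map $\dot\theta\mapsto Y$ of Lemma \ref{Tangent}.
It vanishes exactly on those $\dot\theta$ that give infinitesimal similarities.
If it is singular, then ${\cal F}_\varepsilon$ is singular, because $\dot B$ can be chosen
to make $Z=0$. The remaining representing points are isolated, so there are at most
countably many.

For orthonormal vectors $x,x'$ in the span of $e_1$ and $e_2$, set
\[
B_\varepsilon=(x'+e_3+\cdots+e_n)\,e_1^*+\varepsilon\,x\,e_2^*\ .
\]
The controllability Grammian is $P_0+\frac12\varepsilon^2xx^*$, where the kernel of $P_0$ is
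the line through $x$. So $\kappa(\Sigma)$ is of order $1/\varepsilon$.

Transform to the basis of one of the remaining points $\theta$. The map
${\cal J}_\varepsilon:(\dot\theta,\dot B)\mapsto\dot H$ is affine in $\varepsilon$.
By Lemma \ref{Tangent}, the kernel of ${\cal J}_0$ is given by $YP_0=0$ and $Z=0$.
It determines the line through $x$. It is therefore a coordinate subspace for only
finitely many $x$. Choose $x$ to avoid these exceptions at all the remaining points.

Then there are a vector $u\in\ker{\cal J}_0$ and an index $i$ with $u_i\ne0$ and
${\cal J}_0e_i\ne0$. Testing ${\cal J}_\varepsilon{\cal D}$ on $e_i$ and on ${\cal D}^{-1}u$ gives
\[
\kappa({\cal D}{\cal F}_\varepsilon{\cal D})^{1/2}\ge
\frac{|u_i|\,\|{\cal J}_\varepsilon e_i\|_2}{\|{\cal J}_\varepsilon u\|_2}\ .
\]
The numerator has a positive limit, and the denominator is $O(\varepsilon)$.
\eopp

The systems $H_\varepsilon$ all lie in ${\cal S}_\tau$ with $\tau=n$. In the representations of
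Theorem \ref{Atlas}, their scaled condition numbers stay bounded as $\varepsilon\to0$.

\section{DISCUSSION}

The coupling between balanced subsystems is governed by how many Hankel singular values
have comparable size. The total range $\kappa(\Sigma)$ does not enter the bounds.
For real systems, the representations of Corollary \ref{Carleson} and
Theorem \ref{Atlas} have the following properties. We write ${\cal F}$ for the Fisher matrix
and ${\cal F}_0$ for the diagonal matrix given by (\ref{Diag}).

1) The Cram\'er--Rao matrix ${\cal F}^{-1}$ lies between $\Lambda^{-1}{\cal F}_0^{-1}$ and
$\Lambda{\cal F}_0^{-1}$. Up to the factor $\Lambda$, the bound per sample is $1$ for
$\gamma_k$ and $4/\gamma_k^2$ for $\log\alpha_k$.

2) Consider gradient descent on $\frac12\|H(\theta)-H\|_2^2$ with the diagonal step
$\Lambda^{-1}{\cal F}_0^{-1}$. Its linearization at the true system contracts by
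$1-\Lambda^{-2}$ in the norm defined by ${\cal F}_0$.

3) By (\ref{Syl}), the commutator
${\sf A}P-P{\sf A}=2(\Ib-A)^{-1}(AP-PA)(\Ib-A)^{-1}$ has rank at most $m+d$.
Suppose that its factors, the diagonal of ${\sf A}$ and the input and output matrices are
computed once for each parameter value. A discrete state update then reduces to $m+d$
products with the matrix whose off diagonal entries are $1/(\sigma_j^2-\sigma_k^2)$.
This takes $O(n(m+d)\log^2(2n))$ exact arithmetic operations \cite{Ger}.

For filtering with a fixed model, the Givens forms of \cite{RM} are cheaper.
They also keep $B$ as a linear parameter. Theorem \ref{Linear} gives the price of that
convenience when the output pair must be estimated as well.

Our bounds concern the Fisher matrix at each system, and they do not imply global
convergence of an identification algorithm. We have not optimized the exponents, and
the one in Theorem \ref{Atlas} is large. The list of labels is obtained by random
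sampling. We do not know whether the dependence on $\tau$ can be removed from
Theorem \ref{Atlas} by some other explicit family of representations.

\appendix
\setcounter{section}{1}
\setcounter{thm}{0}
\setcounter{equation}{0}
\section*{APPENDIX A: SEPARATING THE SINGULAR VALUES}

We prove Lemma \ref{GapLem}, assuming $n\ge2$. For most labels, the derivatives of the
Grammian are nearly scalar on any two eigenvectors with close eigenvalues.
For our filters, a close pair would then force an approximate eigenvalue of $A$ on the
imaginary axis.

Fix $0<\eta\le1$. Let $P(t)$ be a Hermitian positive definite matrix function. In an
orthonormal eigenbasis at $t$, write $P=\Sigma^2$ and $U=\Sigma^{-1}\dot P\Sigma^{-1}$. Let
\[
\Xi(t)=\sup\frac{|U_{jj}-U_{kk}|+2|U_{jk}|}{g_{jk}+\eta}\ .
\]
The supremum is over all such bases and all $j\ne k$ with $g_{jk}\le1/2$. It is zero if
there is no such pair. For polynomial $P$, it is semialgebraic and hence measurable.

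\begin{lem}\label{Variation}
If $P(t)$ is an $n\times n$ matrix polynomial of degree at most $2J$, positive definite on a
compact interval, then the integral of $\Xi$ over the interval is at most
$c\,n^5J^2\log(2/\eta)$.
\end{lem}

\Prf
By Rellich's theorem \cite[Ch.~II, \S6]{Kato}, $P=\sum_ap_a\Pi_a$ with analytic eigenvalues
and eigenprojections. The $p_a$ are distinct outside a finite set, which we ignore.
Differentiation gives
\[
\Pi_a\dot P\Pi_a=\dot p_a\Pi_a\ ,\qquad
\Pi_b\dot P\Pi_a=(p_a-p_b)\Pi_b\dot\Pi_a\Pi_a\quad(a\ne b)\ .
\]
If $j$ and $k$ belong to the same branch, the numerator of $\Xi$ vanishes.
If they belong to branches $a\ne b$, then
\[
|U_{jk}|\le\frac{4g_{ab}}{1-g_{ab}^2}\|\dot\Pi_a\|\ ,\qquad
|U_{jj}-U_{kk}|=\frac{4|\dot g_{ab}|}{1-g_{ab}^2}\ .
\]
Thus $\Xi\le12\sum_a\|\dot\Pi_a\|+6\sum_{a<b}|\frac d{dt}\log(g_{ab}+\eta)|$.
The total variation of a continuous function is the integral of the number of times
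it takes each value. We bound these numbers.

If $p_a/p_b=z$, then $\det(P\otimes\Ib-z\,\Ib\otimes P)=0$. For all but finitely many $z$,
this is a nonzero polynomial in $t$ of degree at most $2Jn^2$. So $\log(g_{ab}+\eta)$ has
variation at most $4Jn^2\log(2/\eta)$.

Let $\chi(t,y)=\det(y\Ib-P(t))$, and let $\mu$ be the multiplicity of $p_a$. At $y=p_a(t)$,
\[
\Pi_a\,\partial_y^\mu\chi=\mu\,\partial_y^{\mu-1}{\rm adj}(y\Ib-P)\ .
\]
The real or imaginary part of an entry of $\Pi_a$ is therefore a ratio of polynomials of
degree at most $2Jn$ in $(t,p_a)$. By analyticity, the graph of $p_a$ lies on one irreducible
component of $\chi=0$. By B\'ezout's theorem, the ratio is either constant or takes each
value at most $(2Jn)^2$ times. It is bounded by one, so its variation is at most $8J^2n^2$.
Sum over the entries and the branches.
\eopp

\begin{lem}\label{Forced}
Let a stable minimal ON realization have $P=\Sigma^2$, $\|\Atl\|\le1$ and
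$\|\Rtl\|\le\rho$ on the imaginary axis. Put $T=\Atl^2+(\Atl^*)^2$. Suppose that $M\ge1$ and
\begin{equation}\label{Hyp}
\beta_j^2+\beta_k^2+|T_{jk}|\le M(g_{jk}+\eta)\qquad(j\ne k)\ .
\end{equation}
If $\eta\le c_0(nM\rho)^{-8}$, with $c_0$ a small absolute constant, then $g>\eta$.
\end{lem}

\Prf
Note that $\rho\ge1$ and $\|\Btl\|^2\le2$. Suppose that some state $k$ has relative gap at
most $\eta$ to another state. Then $\beta_k\le\varepsilon$, where
$\varepsilon=\sqrt{2M\eta}\le1$. For every $j$,
\begin{equation}\label{Small}
\beta_j\max(|\Atl_{jk}|,|\Atl_{kj}|)\le2M\varepsilon\ .
\end{equation}
Indeed, if $g_{jk}\le\eta$, then $\beta_j\le\varepsilon$. Otherwise
$\beta_j^2\le2Mg_{jk}$, and we use (\ref{Entry}).
The triangle inequality for $g_{jk}$, with (\ref{Entry}) and (\ref{Small}), gives
\[
g_{jk}|(\Atl^2)_{jk}|\le\sum_l\big(\beta_j\beta_l|\Atl_{lk}|+|\Atl_{jl}|\beta_l\beta_k\big)
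=O(nM\varepsilon)\ .
\]
The same holds for $(\Atl^2)_{kj}$. Multiplying (\ref{Hyp}) by $|T_{jk}|\le2$ now gives
$|T_{jk}|^2=O(nM^2\varepsilon)$ for $j\ne k$. Thus
\[
\|Te_k-T_{kk}e_k\|=O(nM\sqrt\varepsilon)\ .
\]
We have $\Atl^*=-\Atl-\Btl\Btl^*$ and $\|\Btl^*e_k\|\le\varepsilon$. By (\ref{Small}),
$\|\Btl^*\Atl e_k\|\le2nM\varepsilon$. Hence
\[
(\Atl^*)^2e_k=-\Atl^*\Atl e_k+O(\varepsilon)=\Atl^2e_k+O(nM\varepsilon)\ .
\]
With $\omega=\|\Atl e_k\|$, it follows that $T_{kk}=-2\omega^2+O(\varepsilon)$, and so
\[
\rho^{-2}\le\|(\Atl-i\omega\Ib)(\Atl+i\omega\Ib)e_k\|=O(nM\sqrt\varepsilon)\ .
\]
This forces $\eta\ge c\,n^{-4}M^{-5}\rho^{-8}$, a contradiction for small $c_0$.
\eopp

\noindent{\em Proof of Lemma \ref{GapLem}:}\,
Take an ON realization of $H$ and replace it by $(A/\nu,B/\sqrt\nu,C/\sqrt\nu)$.
The Grammians do not change. Now $w_i(s)=\xi_is+\xi_0s^2$, and $\|\partial\|\le1$ on ${\cal E}$.
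For any minimal system with these poles, Lemma \ref{Norm} applied to $\Atl$ and $-\Rtl$
gives $\|\Atl\|\le1$ and $\|\Rtl\|\le\rho=18n^2\tau^2$.

{\em Step 1: polynomial filters.}
Let $J=\lceil c_1\log(2nm\tau)\rceil$, where $c_1$ is a large absolute constant, and let
$\eta=2^{-J/2}$. Replace the exponential in $\Phi_\xi$ by its Taylor polynomial $\exp_J$ of
degree $J$. Call the resulting input matrix $B(\xi)$ and its Grammian $P(\xi)$.
The latter is a polynomial of degree at most $2J$ in $\xi$. For a vector $x$,
\[
x^*P(\xi)x=\sum_{i=1}^m\|\psi_i\|^2\ ,\qquad
\psi_i=\exp_J(w_i(\partial))\,\big(x^*e^{At}Be_i\big)\in{\cal E}\ .
\]
For $\|w\|\le1/2$, we have $\|\exp_J(w)e^{-w}-\Ib\|\le\eta^2$ and $\|\exp_J(w)^{-1}\|\le3$.
Thus $P(\xi)>0$. By the minimax principle, each singular value differs from that of
$\Phi_\xi H$ by a factor in $[1-\eta^2,1+\eta^2]$. Each relative gap therefore differs by at
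most $2\eta^2$.

The derivative of $\exp_J(w)$ is $\exp_J(w)-w^J/J!$. So the derivatives of $\psi_i$ with
respect to $\xi_i$ and $\xi_0$ are $\partial\psi_i$ and $\partial^2\psi_i$, up to errors
$O(\eta^2\|\psi_i\|)$. Recall that $2\re\langle\partial\psi_i,\psi_i\rangle=-|\psi_i(0)|^2$,
and note that $\sum_i\langle\partial^2\psi_i,\psi_i\rangle=x^*A^2P(\xi)x$.
Pass to an eigenbasis of $P(\xi)$, and form $\Atl$, $\Btl$ and $T$ from $(A,B(\xi),C)$.
In operator norm,
\begin{align*}
\Sigma^{-1}\frac{\partial P}{\partial\xi_i}\Sigma^{-1}&=-\Btl e_ie_i^*\Btl^*+O(\eta^2)
\qquad(1\le i\le m)\ ,\\
\Sigma^{-1}\frac{\partial P}{\partial\xi_0}\Sigma^{-1}&=T+O(\eta^2)\ .
\end{align*}

{\em Step 2: one system.}
Let $\Xi_i$ be the function $\Xi$ for the variable $\xi_i$. By Lemma \ref{Variation},
Fubini's theorem and Markov's inequality, $\sum_{i=0}^m\Xi_i\le c\,mn^5J^3$ with
probability at least $3/4$. Apply $x^2+y^2\le|x^2-y^2|+2xy$ to $x=|\Btl_{ji}|$ and
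$y=|\Btl_{ki}|$, and sum over $i$. On this event, we obtain (\ref{Hyp}) with
$M=c\,mn^5J^3$ for all pairs with $g_{jk}\le1/2$. For the other pairs, (\ref{Hyp}) holds
because its left side is at most $6$. If $c_1$ is large, then $\eta\le c_0(nM\rho)^{-8}$.
By Lemma \ref{Forced}, all relative gaps of $(A,B(\xi),C)$ exceed $\eta$.

Let $p_j$ be the eigenvalues of $P(\xi)$. Let ${\cal G}_H$ be the set of labels for which
they are distinct and
\[
\Psi=\sum_{j<k}\frac{(p_j+p_k)^2}{(p_j-p_k)^2}<\frac{n^2}{\eta^2}\ .
\]
We have $g_{jk}\le|p_j-p_k|/(p_j+p_k)\le2g_{jk}$. So ${\cal G}_H$ has probability at least
$3/4$. For every $\xi\in{\cal G}_H$, the system $\Phi_\xi H$ has
\[
g\ge\frac\eta{2n}-2\eta^2\ge\frac\eta{4n}\ge(2nm\tau)^{-c}\ .
\]

{\em Step 3: all systems.}
Every observable pair has a basis of row vectors $e_i^*CA^l$, $0\le l<l_i$, with
$l_1+\cdots+l_d=n$. In the dual basis, $n$ rows of the stack of $C$ and $A$ are fixed
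coordinate vectors. Thus all systems are covered by at most $2^{n+d}$ affine families,
each with $k=2n(m+d)$ real parameters.

Fix one family and one label. The $p_j$ are the eigenvalues of the product of the two
Grammians. By Cramer's rule, a nonzero real multiple of this product is a polynomial
matrix of degree $O(n^2+J)$ in the parameters. The label belongs to ${\cal G}_H$ exactly when
\[
\big(n^2\eta^{-2}-\Psi\big)\prod_{j<l}(p_j-p_l)^2>0\ ,
\]
after the denominators are cancelled. The left side is symmetric in the $p_j$ and
homogeneous of even degree $n(n-1)$. So this is one polynomial inequality in the
parameters, of degree at most $D=O(n^2(n^2+J))$.

Warren's theorem, in the form given in \cite{GJ}, states that $N\ge k$ real polynomials of
degree at most $D$ in $k$ variables have at most $(8eDN/k)^k$ sign patterns.
If the sets ${\cal G}_H$ cut out every subset of $N\ge k$ labels, then
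$2^N\le2^{n+d}(8eDN/k)^k$. Their Vapnik--Chervonenkis dimension is therefore
$O(k\log(2D))$, which is $O(n(m+d)\log(2nm\tau))$.
For a class of dimension $v$, the uniform convergence theorem \cite{VC} gives a sample of
$O(v+1)$ points on which every frequency is within $1/4$ of the corresponding probability.
At least half of this sample lies in each ${\cal G}_H$.
\eopp

\end{document}
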